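\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Convergence Proof for Two-Layer Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the input model of a simulation is learned from streaming data, old simulation outputs can be reweighted to follow the current posterior. Liu and Zhou proposed a two-layer importance sampling method for this purpose and analyzed it for exponential families. Their central theorem says that the second moment of the weight between posteriors a fixed number of stages apart tends to one almost surely. They prove it by Laplace approximation of three integrals. We prove it, for a general prior, from a Lipschitz bound and one application of Jensen's inequality. We also give short proofs of the consistency and the two convergence rates of their quantile estimator. The proofs yield a deterministic bound on the weights and a finite-sample bound on the inner-layer error.
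\end{abstract}

\section{Introduction}
A simulation driven by an estimated input model inherits the error of that estimate. In the Bayesian approach, this input uncertainty is reported through posterior quantiles of the system performance (e.g., \citet{xie}). If the data arrive one at a time, the quantiles change at every stage, and simulating afresh each time is expensive.

Likelihood ratios allow earlier work to be reused. They have been applied to successive posteriors (e.g., \citet{chopin}), to repeated experiments (e.g., \citet{fengstaum}), and to the inner replications of a nested simulation (e.g., \citet{fengsong}). The Two-Layer Importance Sampling (TLIS) method of \citet{lz} reweights both the parameter samples and the simulation outputs.

The main difficulty in its analysis is to control the weights between posteriors, which is the content of Theorem~2 of \citet{lz}. Their proof writes the second moment of a weight as a ratio of three normalizing integrals. It then extends an expansion of \citet{johnson} to several dimensions and compares the likelihoods at three different maximizers. For the quantile estimator, they use the law of the iterated logarithm as in \citet{egloff} and the Berry--Esseen theorem as in \citet{glynn}. They also show, as in \citet{zhu}, that small simulation noise leaves the ranking of the samples unchanged.

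None of these steps is needed. The weight is a Lipschitz function of the parameter and has mean one. Its variance is therefore at most a constant times the posterior mean square distance to the true parameter, and Jensen's inequality bounds that distance. Similarly, a weighted quantile is a Lipschitz function of the values being ranked, so their order is irrelevant.

The closest earlier argument we know is in Appendices~D and~E of \citet{lz}. It also deduces the limit of the weights from posterior concentration, but it assumes a compact sample space and a jointly continuous likelihood, and it obtains concentration from the testing theory of \citet{schwartz}. Our tools are themselves familiar. The Jensen step is an elementary case of the information inequalities used by \citet{zhang} and \citet{alquier}. The variance comparison in the outer-layer limit theorem is the device of \citet{ghosh}, which \citet{chu} applied to importance sampling. The uniform inner-layer bound is the usual Hilbert space argument for kernel classes \citep{bartlett}. All of these steps are proved below.

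The contributions are these: 1) a two-step proof of the weight theorem and its corollary, with a deterministic bound and a rate; 2) short proofs of the consistency and the two convergence rates of TLIS, with a finite-sample inner-layer bound; 3) examples showing that two implicit hypotheses of \citet{lz} cannot be omitted, and that one constant must depend on the number of reused stages.

\section{Problem Setting}
The data $\xi_1,\xi_2,\ldots$ are i.i.d.\ with density $p(\cdot|\theta^c)$, where $\theta^c\in\Theta\subset\RR^s$ is unknown. Let $\pi_0$ be a prior probability measure on $\Theta$, and let $\pi_t$ be the posterior after $t$ observations. For $n\le t$, the density of $\pi_t$ with respect to $\pi_n$ is
\begin{equation}\label{eq:w}
w_{t|n}(\theta)=\frac{\prod_{j=n+1}^t p(\xi_j|\theta)}{\int_\Theta\prod_{j=n+1}^t p(\xi_j|\theta')\,\pi_n(d\theta')}.
\end{equation}
The system performance is $H(\theta)=\EE_\theta[h(\xi)]$, where $\xi\sim p(\cdot|\theta)$. For a fixed $\alpha\in(0,1)$, the quantity to be estimated is
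\[
q_t=\inf\{x:G_t(x)\ge\alpha\},\qquad\text{where }G_t(x)=\pi_t(H\le x).
\]

\section{Algorithms}
We recall the estimators of \citet{lz}. At each stage $\tau$, draw i.i.d.\ samples $\theta_\tau^1,\ldots,\theta_\tau^M$ from $\pi_\tau$, independently of the other stages. For $1\le K\le t$, the outer layer pools the last $K$ stages:
\begin{equation}\label{eq:G}
\hat G_t^{M,K}(x)=\frac1{KM}\sum_{\tau=t-K+1}^t\sum_{i=1}^M w_{t|\tau}(\theta_\tau^i)\,\cI\big(H(\theta_\tau^i)\le x\big).
\end{equation}
This is unbiased for $G_t(x)$. At a stage $r$ where simulation is performed, draw $\xi_r^{l,j}\sim p(\cdot|\theta_r^l)$, independently given all the $\theta$-samples. The inner layer uses
\[
\hat H_r(\theta)=\frac1{MN}\sum_{l=1}^M\sum_{j=1}^N h(\xi_r^{l,j})\,\frac{p(\xi_r^{l,j}|\theta)}{p(\xi_r^{l,j}|\theta_r^l)}.
\]
Given the $\theta$-samples, each summand has mean $H(\theta)$. Algorithm TLIS-1 replaces $H(\theta_\tau^i)$ in \eqref{eq:G} by $\hat H_0(\theta_\tau^i)$, and TLIS-2 replaces it by $\hat H_\tau(\theta_\tau^i)$. In either case we call the result $\hat G_t^{M,N,K}$. Our proofs cover both.

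Define $\hat q_t^{M,K}$ and $\hat q_t^{M,N,K}$ from $\hat G_t^{M,K}$ and $\hat G_t^{M,N,K}$ as $q_t$ is defined from $G_t$. If the total weight in \eqref{eq:G} is less than $\alpha$, both quantiles are $+\infty$ and we set their difference to $0$. The total weight tends to $1$, so almost surely this occurs for only finitely many $M$.

\section{Convergence Analysis}
We first state the theorem on the weights and then turn to the quantile estimator.

\subsection{Exponential Families of Distributions}
Let $p(x|\theta)=\kappa(x)\exp(\theta^\top T(x)-A(\theta))$, with the sample space restricted to $\{\kappa>0\}$. All norms are Euclidean.

\begin{assumption}\label{ass:1}
The set $\Theta$ is compact with diameter $D$, $\|T\|\le B$, and $\nabla^2A$ is everywhere positive definite. The parameter $\theta^c$ lies in the support of $\pi_0$.
\end{assumption}

The first sentence is the hypothesis of \citet{lz}. They take $\pi_0$ uniform on $\Theta$, and their proof treats $\theta^c$ as an interior point. The support condition is weaker than this and cannot be omitted (Appendix~\ref{app:hyp}).

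Since $T$ is bounded, $A$ is finite and smooth on $\RR^s$, and $\nabla A(\theta)=\EE_\theta[T]$ has norm at most $B$. The gradient of $\log p(x|\theta)$ in $\theta$ is $T(x)-\nabla A(\theta)$, so
\begin{equation}\label{eq:lip}
|\log p(x|\theta)-\log p(x|\theta')|\le 2B\|\theta-\theta'\|.
\end{equation}
Write $W_k=e^{2kBD}$. The following result contains Theorem~2 and Corollary~3 of \citet{lz}. It is proved in Appendix~\ref{app:exp}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:1} holds. Fix $k\ge0$ and put $n=\max\{t-k,0\}$. For every $t$ and every data sequence, $w_{t|n}\le W_k$ on $\Theta$, and hence
\[
\EE_{\pi_n}[w_{t|n}^2]\le W_k,\qquad \EE_{\pi_n}[w_{t|n}^3]\le W_k^2.
\]
Moreover, $\EE_{\pi_n}[w_{t|n}^2]\to1$ almost surely as $t\to\infty$.
\end{theorem}

\subsection{Consistency}
In the rest of this section the data are fixed, and probabilities refer to the sampling done by the algorithm.

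\begin{assumption}\label{ass:2}
$m^2:=\EE_{\theta^c}[h(\xi)^2]<\infty$.
\end{assumption}

\citet{lz} require this at every parameter $2\theta_1-\theta_2$ with $\theta_1,\theta_2\in\Theta$, and so in particular at $\theta^c$. The next lemma separates the inner-layer error from the outer-layer error.

\begin{lemma}\label{lem:q}
Let $a_1,\ldots,a_L\ge0$ have sum at least $\alpha$. For $z\in\RR^L$, let $Q(z)=\inf\{x:\sum_i a_i\cI(z_i\le x)\ge\alpha\}$. Then
\[
Q(z)=\min_{I:\,\sum_{i\in I}a_i\ge\alpha}\ \max_{i\in I}z_i,
\qquad\text{and so}\qquad |Q(z)-Q(z')|\le\max_i|z_i-z_i'|.
\]
\end{lemma}
\begin{proof}
We have $\sum_i a_i\cI(z_i\le x)\ge\alpha$ exactly when some index set $I$ of weight at least $\alpha$ satisfies $\max_{i\in I}z_i\le x$.
\end{proof}

\begin{theorem}\label{thm:cons}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and $G_t(x)>\alpha$ for all $x>q_t$. Then
\[
\lim_{M\to\infty}\lim_{N\to\infty}\hat q_t^{M,N,K}=q_t\quad\text{a.s.}
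\]
\end{theorem}
\begin{proof}
Fix $M$ and condition on the $\theta$-samples. By the strong law, each of the $KM$ performance estimates converges to its true value as $N\to\infty$. Lemma~\ref{lem:q} then gives $\hat q_t^{M,N,K}\to\hat q_t^{M,K}$.

For rational $\delta>0$, the strong law also gives $\hat G_t^{M,K}(q_t\pm\delta)\to G_t(q_t\pm\delta)$ as $M\to\infty$. Since $G_t(q_t-\delta)<\alpha<G_t(q_t+\delta)$, eventually $|\hat q_t^{M,K}-q_t|\le\delta$.
\end{proof}

The condition on $G_t$ says that the quantile is unique. It is used without being stated in Appendix~B.2 of \citet{lz}, and it cannot be omitted (Appendix~\ref{app:hyp}). It holds automatically when $\pi_0$ has connected support. Indeed, $H$ is continuous by \eqref{eq:lip} and dominated convergence, so the support of $G_t$ is then an interval.

\subsection{Asymptotic Convergence Rates}
The next two theorems give the outer-layer and inner-layer rates of TLIS from Section~4.3 of \citet{lz}. Both are proved in Appendix~\ref{app:rate}.

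\begin{theorem}\label{thm:out}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and $G_t$ has derivative $g_t(q_t)>0$ at $q_t$. As $M\to\infty$,
\[
\sqrt{KM}\,\big(\hat q_t^{M,K}-q_t\big)\Rightarrow\sigma_t^K N(0,1),
\]
where
\[
\sigma_t^K=\frac{\sqrt v}{g_t(q_t)},\qquad
v=\frac1K\sum_{\tau=t-K+1}^t\Big(\EE_{\pi_\tau}\big[w_{t|\tau}^2\,\cI(H\le q_t)\big]-\alpha^2\Big)\le\alpha W_K.
\]
In particular, if $\inf_t g_t(q_t)>0$, then $\sup_t\sigma_t^K<\infty$ for each $K$.
\end{theorem}

\begin{remark}
\citet{lz} state the last bound uniformly in $K$ as well, although their proof treats a fixed $K$. The uniform version is false, as Appendix~\ref{app:hyp} shows.
\end{remark}

\begin{theorem}\label{thm:in}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for all $M$, $N$ and $K\le t$,
\begin{equation}\label{eq:in}
\EE\Big[\big(\hat q_t^{M,N,K}-\hat q_t^{M,K}\big)^2\Big]\le\frac{Km^2e^{6BD}}{MN}.
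\end{equation}
Consequently, for every $\beta\in[0,1)$,
\[
\lim_{M\to\infty}\lim_{N\to\infty}\sqrt{NM^\beta}\,\big(\hat q_t^{M,N,K}-\hat q_t^{M,K}\big)=0\quad\text{in distribution.}
\]
\end{theorem}

The second assertion is the one in \citet{lz}. The bound \eqref{eq:in} reaches the rate $1/\sqrt{MN}$ itself. It also shows that the limit in Theorem~\ref{thm:out} holds for $\hat q_t^{M,N,K}$ when $M,N\to\infty$ at any relative speed.

\section{Conclusions}
The convergence theory of TLIS for exponential families follows from the Lipschitz continuity of the log-likelihood and of weighted quantiles. The only limit theorems needed for Theorems~\ref{thm:main}, \ref{thm:cons}, \ref{thm:out} and~\ref{thm:in} are the strong law and the central limit theorem for i.i.d.\ variables. We have not revisited the side results of \citet{lz} on inner-layer variances for unbounded $T$, on the estimator without inner-layer reweighting, or on non-exponential families.

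\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:exp}
\begin{proof}
Write $w=w_{t|n}$ and $\rho(\theta)=\|\theta-\theta^c\|$.

\emph{Step 1: the weight is bounded and Lipschitz.}
By \eqref{eq:w} and \eqref{eq:lip}, $\log w$ is $2kB$-Lipschitz. Since $\EE_{\pi_n}[w]=1$, we have $w\le1$ somewhere on $\Theta$, and therefore $w\le W_k$ on all of $\Theta$. This proves the moment bounds. It also shows that $w$ is $2kBW_k$-Lipschitz on $\Theta$, so
\begin{equation}\label{eq:step1}
0\le\EE_{\pi_n}[w^2]-1=\Var_{\pi_n}(w)\le\EE_{\pi_n}\big[(w-w(\theta^c))^2\big]\le(2kBW_k)^2\,\EE_{\pi_n}[\rho^2].
\end{equation}

\emph{Step 2: $\EE_{\pi_n}[\rho^2]\to0$.}
For $n\ge1$ we have $d\pi_n=e^{-nR}\,d\pi_0/\EE_{\pi_0}[e^{-nR}]$, where
\[
R(\theta)=\frac1n\sum_{j=1}^n\log\frac{p(\xi_j|\theta^c)}{p(\xi_j|\theta)}.
\]
Here $R(\theta^c)=0$, and by compactness $\nabla^2R=\nabla^2A\succeq\lambda I$ on the convex hull of $\Theta$ for some $\lambda>0$. By the strong law,
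\[
\Delta_n:=\|\nabla R(\theta^c)\|=\Big\|\frac1n\sum_{j=1}^nT(\xi_j)-\EE_{\theta^c}[T]\Big\|\to0\quad\text{a.s.}
\]
Taylor's theorem and \eqref{eq:lip} give, on $\Theta$,
\[
\frac\lambda4\rho^2-\frac{\Delta_n^2}\lambda\ \le\ \frac\lambda2\rho^2-\Delta_n\rho\ \le\ R\ \le\ 2B\rho.
\]
For any $\delta>0$, Jensen's inequality and the upper bound on $R$ give
\[
e^{n\EE_{\pi_n}[R]}\le\EE_{\pi_n}[e^{nR}]=\frac1{\EE_{\pi_0}[e^{-nR}]}\le\frac{e^{2Bn\delta}}{\pi_0(\rho\le\delta)}.
\]
Taking logarithms and using the lower bound on $R$, we get
\begin{equation}\label{eq:step2}
\frac\lambda4\,\EE_{\pi_n}[\rho^2]\le\frac{\Delta_n^2}\lambda+2B\delta+\frac1n\log\frac1{\pi_0(\rho\le\delta)}.
\end{equation}
The support condition says that $\pi_0(\rho\le\delta)>0$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{remark}
Suppose $\pi_0$ is uniform and $\theta^c$ is an interior point. Take $\delta=1/n$ in \eqref{eq:step2}. By the law of the iterated logarithm, $\Delta_n^2=O(n^{-1}\log\log n)$, so \eqref{eq:step1} gives $\EE_{\pi_n}[w_{t|n}^2]=1+O(t^{-1}\log t)$ almost surely.
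\end{remark}

\section{Proofs of the Convergence Rates}\label{app:rate}
\subsection{Proof of Theorem \ref{thm:out}}
\begin{proof}
Since $G_t$ is continuous at $q_t$, we have $G_t(q_t)=\alpha$. Each summand of $v$ is thus a variance, and the one with $\tau=t$ equals $\alpha(1-\alpha)$. Hence $v>0$. The bound $v\le\alpha W_K$ follows from $w_{t|\tau}^2\le W_Kw_{t|\tau}$.

Put $Z_M(x)=\sqrt{KM}\,(\hat G_t^{M,K}(x)-G_t(x))$. The central limit theorem in the index $i$ gives $Z_M(q_t)\Rightarrow N(0,v)$. Fix $y\in\RR$ and let $x_M=q_t+y/\sqrt{KM}$. By independence and the same bound on $w_{t|\tau}^2$,
\[
\EE\big[(Z_M(x_M)-Z_M(q_t))^2\big]\le W_K\,|G_t(x_M)-G_t(q_t)|\to0.
\]
So $Z_M(x_M)\Rightarrow N(0,v)$ too, while $\sqrt{KM}\,(G_t(x_M)-\alpha)\to g_t(q_t)y$. Finally, $\hat q_t^{M,K}\le x_M$ if and only if $\hat G_t^{M,K}(x_M)\ge\alpha$. With $\Phi$ the standard normal c.d.f., it follows that
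\[
\PP\big(\hat q_t^{M,K}\le x_M\big)=\PP\Big(Z_M(x_M)\ge-\sqrt{KM}\,(G_t(x_M)-\alpha)\Big)\to\Phi\big(y/\sigma_t^K\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:in}}
\begin{proof}
Condition on all the $\theta$-samples and fix a simulated stage $r$. Let
\[
Y^{l,j}=h(\xi_r^{l,j})\,\frac{p(\xi_r^{l,j}|\theta^c)}{p(\xi_r^{l,j}|\theta_r^l)},\qquad T^{l,j}=T(\xi_r^{l,j}).
\]
By \eqref{eq:lip}, $\EE[(Y^{l,j})^2]=\EE_{\theta^c}[h(\xi)^2p(\xi|\theta^c)/p(\xi|\theta_r^l)]\le m^2e^{2BD}$. Expanding the exponential in $p(\cdot|\theta)/p(\cdot|\theta^c)$ gives
\[
\hat H_r(\theta)=e^{A(\theta^c)-A(\theta)}\sum_{n\ge0}\frac{\langle(\theta-\theta^c)^{\otimes n},V_n\rangle}{n!},\qquad
V_n=\frac1{MN}\sum_{l,j}Y^{l,j}\,(T^{l,j})^{\otimes n}.
\]
Here $u^{\otimes n}$ is the vector of all products $u_{i_1}\cdots u_{i_n}$, which has norm $\|u\|^n$. By dominated convergence, $H(\theta)=\EE[\hat H_r(\theta)]$ is the same series with $\EE V_n$ in place of $V_n$. Therefore
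\[
\sup_\Theta|\hat H_r-H|\le e^{BD}\sum_{n\ge0}\frac{D^n}{n!}\,\|V_n-\EE V_n\|.
\]
By independence, $\EE\|V_n-\EE V_n\|^2\le B^{2n}m^2e^{2BD}/(MN)$. The triangle inequality in $L^2$ now yields
\[
\EE\Big[\sup_\Theta|\hat H_r-H|^2\Big]\le\frac{m^2e^{6BD}}{MN}.
\]
At most $K$ stages $r$ enter the estimator, so Lemma~\ref{lem:q} gives \eqref{eq:in}.

By \eqref{eq:in}, the scaled error tends to $0$ in $L^2$ as $M\to\infty$, uniformly in $N$. It remains only to see that the inner limit in distribution exists. Let $z,\hat z\in\RR^{KM}$ list the true and estimated performances. Given the $\theta$-samples, $\sqrt N(\hat z-z)$ converges in distribution to a Gaussian vector $\Gamma$. The function $Q$ of Lemma~\ref{lem:q} is a minimum of maxima of finitely many linear functions. Hence $Q(z+u)-Q(z)=Q_z(u)$ for small $u$, where $Q_z$ is continuous and positively homogeneous. It follows that $\sqrt N(Q(\hat z)-Q(z))\Rightarrow Q_z(\Gamma)$ conditionally, and then unconditionally by bounded convergence.
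\end{proof}

\section{Discussion of the Hypotheses}\label{app:hyp}
The examples below are not used in the proofs. They have uniform priors and are built from the family $p(x|\theta)=e^{\theta x}/(2\cosh\theta)=(1+x\tanh\theta)/2$ on $\{-1,1\}$.

\medskip\noindent$\bullet$ \textbf{The support condition.}
Take $\Theta=[-2,-1]\cup\{0\}\cup[1,2]$ and $\theta^c=0$. Almost surely, $\xi_1+\cdots+\xi_{t-1}=0$ for infinitely many $t$. At these times $\pi_{t-1}$ is symmetric and $w_{t|t-1}=1+\xi_t\tanh\theta$. The second moment of the weight is then at least $1+\tanh^2 1$, so it does not tend to $1$.

\medskip\noindent$\bullet$ \textbf{Uniqueness of the quantile.}
Take $\Theta=[-2,-1]\cup[1,2]$, $\theta^c=3/2$, $h(x)=x$, $\alpha=1/2$, $t=2$ and $K=1$. With positive probability $\xi_1+\xi_2=0$, and then $\pi_2$ is symmetric. We have $\hat q_2^{M,1}\le-\tanh1$ when at least half of the $\theta$-samples are negative, and $\hat q_2^{M,1}\ge\tanh1$ otherwise. Almost surely both cases occur for infinitely many $M$, so the estimator has no limit.

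\medskip\noindent$\bullet$ \textbf{Dependence on $K$.}
Take the product of five copies of the family, with $\Theta=[-1,1]^5$, $\theta^c=0$ and $h(x)=x_1$. Then $H(\theta)=\tanh\theta_1$. Below, $c$ and $C$ denote positive constants independent of $t$.

The posterior density $f_t$ is a product of five densities on $[-1,1]$. Each has a mode $u_t\to0$ almost surely, and its logarithm has second derivative between $-t$ and $-t/\cosh^2 1$. For large $t$, each factor therefore lies between
\[
c\sqrt t\,e^{-t(u-u_t)^2/2}\quad\text{and}\quad C\sqrt t\,e^{-ct(u-u_t)^2}.
\]
It follows that the $\alpha$-quantile of $\theta_1$ is within $O(t^{-1/2})$ of its mode, and that $c\sqrt t\le g_t(q_t)\le C\sqrt t$ for large $t$. Since $g_t(q_t)>0$ for every $t$, we get $\inf_tg_t(q_t)>0$.

The upper bound also shows that some cube of side $O(t^{-1/2})$ has posterior mass at least $1-\alpha/2$. Its intersection $S$ with $\{H\le q_t\}$ has mass at least $\alpha/2$. As $f_1$ is bounded, the Cauchy--Schwarz inequality gives
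\[
\EE_{\pi_1}\big[w_{t|1}^2\,\cI(H\le q_t)\big]\ge c\int_Sf_t^2\ge\frac{c\,\pi_t(S)^2}{\operatorname{vol}(S)}\ge c\,t^{5/2}.
\]
Now take $K=t$. The other summands of $v$ are nonnegative, so $(\sigma_t^t)^2\ge(c\,t^{5/2}-\alpha^2)/(Ct^2)\to\infty$ almost surely.

\end{document}
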